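# A Sharp Limit on the Voltage Dip under Robust Control of Boost Converters in DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passivity-based controller of Cucuzzella, Lazzari, Kawano, Kosaraju and Scherpen stabilizes a boost-based DC microgrid without knowing its lines, capacitors or loads. We determine what this robustness costs after a load step. We consider averaged lossless converters that deliver power, and all smooth controllers with the same local measurements and the same robustness. Let a small step be shared among the nodes in proportion to their capacitances. If a loading ratio $\eta$ is at most $\pi-3$, no such controller can guarantee a voltage dip per ampere below the characteristic impedance of the filters. For one converter, $\eta$ is the ratio of inductor energy to capacitor energy. When the converters have a common resonance frequency, the bound is attained by a constant duty cycle, that is, without feedback. We also give bounds for other step locations, for all $\eta$, and for finite current steps from no load under Krasovskii passivity-based control.

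## I. INTRODUCTION

The converters of a Direct Current (DC) microgrid are often tuned before the lines and loads around them are known. Controllers are therefore sought that remain stable whatever is connected later. They are also expected to limit the voltage dip caused by a load step, since this dip determines the size of the capacitors.

For boost converters, the first requirement is met in [1] by a decentralized controller derived from a Krasovskii-type storage function. Its transient behavior is assessed by experiment, with deviations below 4% at the controlled nodes. In this work we ask how much smaller the dip could be under *any* equally robust controller.

### A. Literature Review and Main Contributions

The design in [1] follows the methodology of [2], and a related design for buck converters is given in [3]. In [4] it is noted that a constant duty cycle is stabilizing but poorly damped, and convergence rates are estimated for PID passivity-based control. The closest recent works concern passivity at the converter terminals. Upper bounds on the passivity index of cascaded PI controllers are derived in [5]. In [6] the authors ask which terminal behavior a given capacitor allows, and optimize fixed-order controllers numerically under a passivity constraint. A waterbed formula for passivity indices appears in [7]. These results do not bound the dip over all controllers.

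Controller-independent limits are known for a converter whose surroundings are given. They come from the right-half-plane zero [8] or from duty cycle saturation [9]. In the notation of Section III, the zero forces a dip of $Z_c\sqrt\eta/(1+\eta)$ per ampere. This vanishes at light load, whereas our bound is $Z_c$.

We borrow three ideas. Stability in every passive environment requires passivity [10]. Cauer's integral representation [11] yields sum rules and time-domain bounds for passive systems [12], [13]. One step of Theorem 2 is the Mandelstam–Tamm inequality [14].

The contributions are the following. Items 1–3 concern small steps and smooth robust controllers of converters that deliver power.

1) *Arbitrary networks:* At every node, the constant duty cycle minimizes the discounted voltage drop, for all discount rates up to the smallest right-half-plane zero (Theorem 1).

2) *Sharp bound:* For a step proportional to the capacitances and $\eta\le\pi-3$, the guaranteed dip is at least $Z_c$ (Theorem 2). With a common resonance frequency, the constant duty cycle attains this value and the controller of [1] approaches it (Theorem 3).

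3) *Optimality load by load:* For one converter with $\eta\le1/36$, the constant duty cycle is optimal for each individual load of Section II (Theorem 4).

4) *Nonlinear bound:* For a finite current step from no load, again proportional to the capacitances, nearly the same bound holds for every input that keeps the Krasovskii storage function at or below its initial value (Theorem 5).

### B. Outline

Sections II and III give the model and the problem. The bounds are proved in Section IV and evaluated on the data of [1] in Section V. Section VI concludes.

### C. Notation

The vector of ones is $\mathbb 1$, $[x]$ is the diagonal matrix built from $x$, and $\circ$ is the entrywise product. We write $\hat x$ for the Laplace transform, $*$ for convolution on $[0,\infty)$, and $\mathbb C_\pm$ for the open right and left half-planes. A real rational function $F$ is *positive real* (PR) if $\operatorname{Re}F\ge0$ on $\mathbb C_+$. By [11], every PR function has the form

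$$F(s)=c\,s+\int_{[0,\infty)}\frac{s}{s^2+\omega^2}\,d\nu(\omega),\qquad c=\lim_{s\to+\infty}\frac{F(s)}{s},\tag{1}$$

where $\nu$ is a nonnegative measure with $\int d\nu/(1+\omega^2)<\infty$.

## II. DC MICROGRID MODEL

We use the averaged model of [1]. There are $n$ Distributed Generation Units (DGUs) on a connected graph with incidence matrix $D$, and

$$\begin{aligned}
L_s\dot I_s&=-(\mathbb 1-u)\circ V+V_s,\\
C\dot V&=(\mathbb 1-u)\circ I_s-G_lV-I_l-[V]^{-1}P_l+DI,\\
L\dot I&=-D^\top V-RI .
\end{aligned}\tag{2}$$

Here $I_s$, $V$, $I$ and $u$ are the inductor currents, node voltages, line currents and duty cycles. The matrices $L_s,C,L,R,G_l$ are positive diagonal, and $I_l,P_l\ge0$.

The references satisfy $V_{di}>V_{si}>0$. We set $w_i=V_{si}/V_{di}$ and $u_{di}=1-w_i$, and write $\bar I_s$ for the steady-state current at $V=V_d$. As in [1], the loads have positive incremental conductance:

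$$g_i:=G_{li}-P_{li}/V_{di}^2>0 .$$

By [1, Theorem 1], the steady state is then asymptotically stable under

$$T_c\dot u=-K_c(u-u_d)-(\dot I_s\circ V-\dot V\circ I_s),\tag{3}$$

for all positive diagonal gains $T_c,K_c$ and all circuit parameters.

**Assumption 1 (Power delivery).** $\bar I_{si}>0$ for all $i$.

Define

$$z_i=\frac{V_{si}}{L_{si}\bar I_{si}},\qquad y_i=\frac{w_i\bar I_{si}}{V_{di}},\qquad\text{so that}\quad y_iz_i=\frac{w_i^2}{L_{si}}.\tag{4}$$

The number $z_i$ is the right-half-plane zero of converter $i$.

## III. PROBLEM FORMULATION: THE VOLTAGE DIP

We allow any controller of finite order that uses the measurements of [1] in the form

$$\dot\xi_i=f_i(\xi_i,I_{si},V_i,\dot I_{si},\dot V_i),\qquad u_i=h_i(\xi_i,I_{si},V_i).\tag{5}$$

The maps $f_i,h_i$ are $C^1$. At the steady state, $\xi_i$ is constant and $u_i=u_{di}$. The designer may know every parameter and the operating point, but must pass the following test.

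**Definition 1 (Robustness).** Join two copies of DGU $i$, each with the controller (5), by one line. Give both the capacitance $c$ and the load $G_l=g$, $I_l=(y_i-g)V_{di}$, $P_l=0$, which preserves their steady state. The controller is *robust* if this steady state is Lyapunov stable for all line parameters $R,L>0$, all $c\ge C_i$ and all $g\in(0,y_i]$.

This asks for less than [1, Theorem 1] provides, so (3) is robust. The constant duty cycle $u\equiv u_d$ is also robust, since it turns the test network into a linear RLC circuit with constant sources.

Let $J\ge0$ with $\mathbb 1^\top J=1$. Starting from the steady state, replace $I_l$ by $I_l+\varepsilon J$ at $t=0$. For each $t$,

$$V(t)=V_d-\varepsilon\,x(t)+o(\varepsilon),$$

where $x$ is the step response of the linearized closed loop. The *dip* is

$$\Delta=\sup_{t\ge0}x_J(t),\qquad x_J=J^\top x .$$

Since $x_J$ is an average over the nodes, a lower bound on $\Delta$ also applies to the worst node. The *guaranteed dip* $\Delta^\star$ is the supremum of $\Delta$ over all loads of Section II that draw the same steady-state currents, with the controllers fixed.

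**Objective 1 (Smallest dip).** Find the infimum of $\Delta^\star$ over all robust controllers.

The answer involves the quantities

$$C_\Sigma=\sum_iC_i,\qquad \frac1{L_\Sigma}=\sum_i\frac{w_i^2}{L_{si}},\qquad Z_c=\sqrt{\frac{L_\Sigma}{C_\Sigma}},$$

$$z=\min_iz_i,\qquad \eta=\frac1{L_\Sigma C_\Sigma z^2},\qquad \gamma=Z_c\sum_ig_i .$$

The step is *distributed* if $J=C\mathbb 1/C_\Sigma$. The microgrid is *balanced* if the squared resonance frequency $w_i^2/(L_{si}C_i)$ is independent of $i$. For a single DGU both conditions hold, and

$$\eta=\frac{L_s\bar I_s^2}{CV_d^2},\qquad \gamma\le Z_c\,y=\sqrt\eta .\tag{6}$$

## IV. THE PROPOSED BOUNDS

In this section we first show that robustness constrains the admittance of each converter. We then turn this constraint into bounds on the step response, and finally treat finite steps.

Assumption 1 is in force in Subsections A and B. From Theorem 1 to the end of Subsection B, calculations use units in which $C_\Sigma=L_\Sigma=1$. Thus $Z_c=1$, $z=\eta^{-1/2}$ and $\gamma=\sum_ig_i$.

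### A. Consequences of Robustness

Linearize (5) and the first line of (2), with $V_i$ as the input. Let $-Y_i(s)$ be the transfer function from $V_i$ to the output current $(1-u_i)I_{si}$. It is rational and proper, because $\dot V_i$ enters only the state equation. The constant duty cycle gives $Y_i^0(s)=w_i^2/(L_{si}s)$.

**Lemma 1 (Admittance of a robust converter).** If the controller of DGU $i$ is robust, then $Y_i$ is PR, $Y_i(z_i)=y_i$, and

$$0\le Y_i(s)\le Y_i^0(s)\qquad\text{for }0<s\le z_i.\tag{7}$$

*Proof.* We drop the index $i$. In the test network, opposite and equal current injections at the two nodes see, respectively, the impedances

$$\frac1{cs+g+Y(s)+2/(R+Ls)},\qquad\frac1{cs+g+Y(s)}.\tag{8}$$

By Lyapunov's indirect method [15, Theorem 4.7], no transfer function of the linearized test network has a pole in $\mathbb C_+$.

Let $W(s)=Cs+Y(s)$, and suppose that $W$ is not PR. We claim that

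$$-W(s_0)=a s_0+b\bar s_0\qquad\text{for some }s_0\in\mathbb C_+\text{ and }a,b>0 .$$

If $\operatorname{Re}W(\mathrm j\omega)<0$ for some $\omega$, we may assume $\omega\ne0$ and take $s_0=\epsilon+\mathrm j\omega$. As $\epsilon\downarrow0$, $a+b\to+\infty$ while $a-b$ stays bounded, which gives the claim. Otherwise $W$ takes no value in $\mathbb C_-$ on the imaginary axis or at infinity. The nonempty open set $W(\mathbb C_+)\cap\mathbb C_-$ is then closed in $\mathbb C_-$, so it equals $\mathbb C_-$. Hence $W(s_0)=-1$ for some $s_0\in\mathbb C_+$, and we take $a=b=1/(2\operatorname{Re}s_0)$.

Choose $0<2\delta<\min(a,b)$ so small that $g:=2\delta\operatorname{Re}s_0\le y$. Set $c=C+a-2\delta$ and $q=\delta s_0+(b-\delta)\bar s_0$. Then

$$cs_0+g+Y(s_0)=-q,\qquad \bar q=g+(b-2\delta)s_0 .$$

The line with $R=2g/|q|^2$ and $L=2(b-2\delta)/|q|^2$ satisfies $2/(R+Ls_0)=q$. The first impedance in (8) then has a pole at $s_0$, a contradiction. So $W$ is PR. Since $Y$ is proper, the linear term of $W$ in (1) is $Cs$. Therefore $Y$ equals the integral in (1) and is PR.

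Next, linearize the identity $V(1-u)I_s=(V_s-L_s\dot I_s)I_s$. With tildes denoting deviations, this gives

$$V_d\,(y-Y(s))\,\tilde V=L_s\bar I_s\,(z-s)\,\tilde I_s .$$

The second impedance in (8) is nonzero at $s=z$. If $Y(z)\ne y$, the transfer function from the injection to $\tilde I_s$ would have a pole at $z$. Thus $Y(z)=y$.

Finally, $sY(s)$ is nondecreasing on $(0,\infty)$ by (1). Together with (4), this proves (7). ∎

The step response of the microgrid satisfies $s\hat x=\mathcal Y^{-1}J$, where

$$\mathcal Y(s)=Cs+[g]+\operatorname{diag}(Y_i(s))+D(R+Ls)^{-1}D^\top .$$

For robust controllers, $\mathcal Y$ has a positive definite Hermitian part on $\mathbb C_+$, even when $g=0$. Hence $\hat x$ has no pole there. We write

$$Z(s)=J^\top\mathcal Y(s)^{-1}J=s\,\hat x_J(s),\qquad Z_0(s)=\frac{s}{s^2+\gamma s+1}.$$

**Theorem 1 (Arbitrary networks and steps).** Let the controllers be robust, and let $x^0$ be the response to the same step under $u\equiv u_d$. For every node $i$ and every $0<s\le z$,

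$$\int_0^\infty e^{-st}x_i(t)\,dt\ \ge\ \int_0^\infty e^{-st}x_i^0(t)\,dt .$$

Moreover, if $\eta\le1$, then $\Delta\ge Z_c/(2+\gamma)$.

*Proof.* For real $s>0$, the matrix $\mathcal Y$ is a weighted Laplacian plus a positive diagonal matrix, so its inverse has nonnegative entries. The same holds for the matrix $\mathcal Y^0$ obtained with $u\equiv u_d$. By (7),

$$\mathcal Y^{-1}-(\mathcal Y^0)^{-1}=\mathcal Y^{-1}\operatorname{diag}(Y_i^0-Y_i)\,(\mathcal Y^0)^{-1}$$

has nonnegative entries for $s\le z$. This proves the first claim.

The Cauchy–Schwarz inequality, $D^\top\mathbb 1=0$ and (7) give

$$Z(s)\ge\frac{(\mathbb 1^\top J)^2}{\mathbb 1^\top\mathcal Y(s)\mathbb 1}\ge Z_0(s),\qquad0<s\le z.\tag{9}$$

Since $Z(s)=s\hat x_J(s)\le\Delta$, the second claim follows by taking $s=1$. ∎

To obtain the exact constant we also need the behavior of $Z$ off the real axis.

**Lemma 2 (Impedance seen by a distributed step).** Let the controllers be robust, the step distributed, and $g_i=\gamma C_i$ with $\gamma\ge0$. Then

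$$\operatorname{Re}Z\ge(\gamma+\operatorname{Re}s)|Z|^2>0\ \text{ on }\mathbb C_+,\qquad\lim_{s\to\infty}sZ(s)=1.\tag{10}$$

*Proof.* Let $v=\mathcal Y^{-1}J\neq0$. Then

$$\operatorname{Re}Z=\operatorname{Re}(v^H\mathcal Yv)\ge(\gamma+\operatorname{Re}s)\,v^HCv>0 .$$

Since $J=C\mathbb 1$ and $C_\Sigma=1$, we have $v^HCv\ge|J^\top v|^2=|Z|^2$. Finally, $sZ\to J^\top C^{-1}J=1$. ∎

### B. The Smallest Dip

The constant $\pi-3$ comes from the following inequality.

**Lemma 3 (A trigonometric inequality).** Let $\eta_0=\pi-3$. For all $\omega\ge0$,

$$\frac{\sin(\pi\omega/2)}{\omega}\ \ge\ 1+\frac{1+\eta_0}{2}\cdot\frac{1-\omega^2}{1+\eta_0\omega^2}.$$

*Proof.* Put $p=\omega^2$. The claim is $H\ge\ell$, where

$$H(p)=(1+\eta_0p)\frac{\sin(\pi\sqrt p/2)}{\sqrt p},\qquad\ell(p)=\frac\pi2-\frac{4-\pi}2\,p .$$

For $\omega\ge2$, use $\sin(\pi\omega/2)\ge-\frac\pi2(\omega-2)$, $\eta_0<\frac14$ and $\frac2\omega+\frac\omega2\ge2$. They give

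$$H\ge-\frac\pi2\Big(1+\frac{\omega^2}4\Big)\Big(1-\frac2\omega\Big)\ge\frac\pi2-\frac\pi8\,p\ge\ell .$$

Now let $0\le p\le4$. The difference $H-\ell$ vanishes at $p=0$, and it vanishes together with its derivative at $p=1$. It therefore suffices to show that the entire function $Q=(H-\ell)/p$ is convex on $[0,4]$. Set

$$c_k=\frac{(\pi/2)^{2k+1}}{(2k+1)!},\qquad\tau_k=\frac{c_k}{c_{k-1}}=\frac{\pi^2}{8k(2k+1)},\qquad d_k=c_{k-1}(\eta_0-\tau_k).$$

The sine series gives

$$Q''(p)=\sum_{k\ge3}(-1)^{k-1}(k-1)(k-2)\,d_k\,p^{k-3},$$

and $d_k>0$ for $k\ge3$. The ratio $d_{k+1}/d_k=\tau_k(\eta_0-\tau_{k+1})/(\eta_0-\tau_k)$ is below $0.077$ for $k=3$. For $k\ge4$ it is at most $\tau_4\eta_0/(\eta_0-\tau_4)<0.046$. The moduli of consecutive terms thus have ratio at most $12\,d_{k+1}/d_k<1$. The series alternates and starts with a positive term, so $Q''>0$. ∎

We can now state the main result.

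**Theorem 2 (Lower bound on the guaranteed dip).** Consider any microgrid (2) satisfying Assumption 1, with robust controllers and a distributed step.

(a) If $\eta\le\pi-3$, then $\Delta^\star\ge Z_c$.

(b) For every $\eta$, $\Delta^\star\ge Z_c/\sqrt{1+\eta}$.

*Proof.* The conductances $g_i$ can be made arbitrarily small without changing the load currents, and $x_J(t)$ is continuous in $g$ for each $t$. It is therefore enough to bound $\Delta$ at $g=0$.

By (1) and (10), $Z(s)=\int s/(s^2+\omega^2)\,d\mu$ for a probability measure $\mu$. Hence

$$x_J(t)=\int\frac{\sin\omega t}{\omega}\,d\mu(\omega).\tag{11}$$

For $\lambda\ge\eta$, inequality (9) at $s=\lambda^{-1/2}$ reads

$$\int\frac{1+\lambda}{1+\lambda\omega^2}\,d\mu\ge1,\qquad\text{equivalently}\qquad\int\frac{1-\omega^2}{1+\lambda\omega^2}\,d\mu\ge0.\tag{12}$$

(a) Integrate the inequality of Lemma 3 against $\mu$ and use (12) with $\lambda=\eta_0$. This gives $x_J(\pi/2)\ge1$.

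(b) Let $d\rho=(1+\eta)\,d\mu/(1+\eta\omega^2)$. By (12), $\rho$ has mass $M\ge1$, and $\int\omega^2d\rho\le M$. Set $\varphi(t)=M^{-1}\int\cos\omega t\,d\rho$. The Cauchy–Schwarz inequality gives

$$\dot\varphi^2\le M^{-1}\!\int\sin^2\omega t\,d\rho\le1-\varphi^2 .$$

Since $\varphi(0)=1$, it follows that $\varphi(t)\ge\cos t$ on $[0,\pi/2]$, as in [14]. On this interval, (11) yields

$$\Delta\ge z\!\int_0^\infty\! e^{-z\tau}x_J(t+\tau)\,d\tau=\frac{Mz}{1+z^2}\Big(z\!\int_0^t\!\varphi+\varphi(t)\Big)\ge\frac{z\,(z\sin t+\cos t)}{1+z^2}.$$

At $t=\arctan z$ the right-hand side equals $1/\sqrt{1+\eta}$. ∎

**Remark 1 (Interpretation).** By (11), a robust controller produces a mixture of undamped LC responses. By (12), it cannot raise a generalized mean of their frequencies. Spreading the frequencies damps the oscillation, but for $\eta\le\pi-3$ it does not lower the first peak.

**Theorem 3 (Attainment).** Let the microgrid be balanced and the step distributed.

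(a) The constant duty cycle has $\Delta^\star=Z_c$. It therefore solves Objective 1 when $\eta\le\pi-3$.

(b) For every $T_c$, controller (3) has

$$\Delta^\star\le Z_c\Big(1+\max_i\frac{V_{di}^2}{K_{ci}L_{si}}\Big)^{1/2}.$$

(c) For a single DGU with $\eta>1$, controller (3) with $T_c=V_d\bar I_s/w$ has $\limsup_{K_c\to0}\Delta^\star\le Z_c/\sqrt\eta$.

*Proof.* We begin with (b). In the linearized system, let tildes denote deviations from the steady state reached after a unit step. At $t=0$ we have $\tilde I_{si}=-J_i/w_i$, and the other deviations vanish. Put

$$\zeta=T_c\tilde u+V_d\circ\tilde I_s-\bar I_s\circ\tilde V,$$

so that (3) reads $\dot\zeta=-K_c\tilde u$. The function

$$E=\tilde I_s^\top L_s\tilde I_s+\tilde V^\top C\tilde V+\tilde I^\top L\tilde I+\zeta^\top K_c^{-1}\zeta$$

satisfies $\frac12\dot E=-\tilde V^\top[g]\tilde V-\tilde I^\top R\tilde I-\tilde u^\top T_c\tilde u\le0$. Since $J_i=C_i=w_i^2/L_{si}$,

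$$x_J^2\le\tilde V^\top C\tilde V\le E(0)=\sum_iC_i\Big(1+\frac{V_{di}^2}{K_{ci}L_{si}}\Big).$$

(a) The same argument without $\zeta$ gives $x_J\le1$. At $g=0$ we have $\mathcal Y^0\mathbb 1=(s+1/s)J$, so $x_J=\sin t$.

(c) Let $K_c=\epsilon T_c$. Linearizing (3) gives $Y=y(s^2+zs+z\epsilon)/\big(s(s+z+\epsilon)\big)$. Hence

$$\hat x=\frac{s+z+\epsilon}{s(s+g)(s+z+\epsilon)+y(s^2+zs+z\epsilon)} .$$

At $\epsilon=0$ the denominator has the roots $0$, $-z$ and $-(g+y)$. They are distinct because $y=\sqrt\eta>1>z$. For small $\epsilon>0$ the roots stay real, and they are negative because all coefficients are positive. The residues tend to $1/(g+y)$, $0$ and $-1/(g+y)$, uniformly in $g\in[0,y]$. Thus $\sup_tx(t)\le1/y+o(1)$. ∎

For a single DGU, Theorems 2 and 3 show that the best tuning of (3) is within a factor $\sqrt2$ of the optimum for every $\eta$. Part (c) also shows that Theorem 2(a) needs a restriction on $\eta$.

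Theorem 2 concerns the worst load. For smaller $\eta$, the constant duty cycle is optimal for each load separately.

**Theorem 4 (Optimality load by load).** Let the controllers be robust, the step distributed, and $g_i/C_i$ independent of $i$. Suppose that $\eta\le1/36$ and $\gamma\le1/6$, and set $\alpha=\gamma/2$. Then

$$\Delta\ \ge\ Z_c\exp\Big(-\frac{\alpha\arccos\alpha}{\sqrt{1-\alpha^2}}\Big).$$

In a balanced microgrid, the constant duty cycle gives equality. For a single DGU, the condition on $\gamma$ follows from (6).

*Proof.* Let $\beta=\sqrt{1-\alpha^2}$. The step response of $Z_0$ is $x_0(t)=e^{-\alpha t}\sin(\beta t)/\beta$. Its maximum is the claimed bound and is reached at $t_*=(\arccos\alpha)/\beta$. In a balanced microgrid, $u\equiv u_d$ gives $Z=Z_0$. It remains to prove that $x_J(t_*)\ge x_0(t_*)$.

*Step 1: a kernel inequality.* Let $\kappa=x_0*\dot x_0$, so that $\hat\kappa=Z_0^2/s$ and $\kappa(0)=\dot\kappa(0)=0$. We claim that

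$$A(\omega):=\int_0^{t_*}(36\kappa-\ddot\kappa)(t_*-t)\,(1-\cos\omega t)\,dt\ge0\qquad\text{for all }\omega\geq0.\tag{13}$$

On $[0,t_*]$ we have $x_0\ge0$, $0\le\dot x_0\le1$ and $\ddot x_0\le0$. On this interval, therefore,

$$\kappa\ge0,\qquad\dot\kappa=\dot x_0*\dot x_0\ge0,\qquad\ddot\kappa=\dot x_0+\dot x_0*\ddot x_0\le1 .$$

The inequality $1-\cos2a\le4(1-\cos a)$ gives $\int_0^{t_*}(1-\cos\omega t)\,dt\le8\int_0^{t_*/2}(1-\cos\omega t)\,dt$. Consequently,

$$A(\omega)\ge\big(36\,\kappa(t_*/2)-8\big)\int_0^{t_*/2}(1-\cos\omega t)\,dt .$$

Comparing Laplace transforms shows that $\kappa=\frac12t\,x_0-\alpha\,x_0*x_0$. We also have $\alpha\le\frac1{12}$, $t_*/2>0.74$, and $e^{-t/12}\sin t\le x_0(t)\le t$ on $[0,0.74]$. Hence

$$\kappa(t_*/2)\ge\kappa(0.74)\ge0.37\,e^{-0.74/12}\sin0.74-\frac{0.74^3}{72}>0.228>\frac8{36},$$

which proves (13).

*Step 2: convexity.* For $0<\theta\le1$ let $Z_\theta=(1-\theta)Z_0+\theta Z$. Conditions (9) and (10) hold for $Z_0$ and $Z$, and are preserved under convex combinations. So $Y_\theta=1/Z_\theta-s-\gamma$ is PR, has no linear term in (1), and satisfies $m:=6Y_\theta(6)\le1$. If $\nu$ is its measure, then $m=\int36\,d\nu/(36+\omega^2)$ and

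$$\frac1s-Y_\theta(s)=\frac{1-m}s+(36-s^2)\int\frac{\omega^2}{s(s^2+\omega^2)}\,\frac{d\nu(\omega)}{36+\omega^2}.$$

Since $Z_\theta-Z_0=Z_\theta Z_0\,(1/s-Y_\theta)$, we have

$$\hat\psi_\theta:=\frac{Z_0}{Z_\theta}\cdot\frac{Z-Z_0}s=\frac{\hat\kappa}\theta\Big(\frac1s-Y_\theta\Big).$$

Inverting the transform and using (13), we obtain

$$\theta\,\psi_\theta(t_*)=(1-m)\int_0^{t_*}\kappa\,dt+\int\frac{A(\omega)}{36+\omega^2}\,d\nu(\omega)\ \ge\ 0 .$$

Because $Z/Z_0\to1$ at infinity, one circle encloses the poles of all the $\hat\psi_\theta$. On this circle $\hat\psi_\theta\to(Z-Z_0)/s$ uniformly as $\theta\to0$. The inverse transform is a contour integral over the circle, so $x_J(t_*)-x_0(t_*)=\lim_{\theta\to0}\psi_\theta(t_*)\ge0$. ∎

**Remark 2 (Robustness causes the limit).** For a known isolated DGU, the transfer function from $u$ to $V$ is $\bar I_s(z-s)/(s^2+gs+1)$. State feedback with an integrator of the voltage error can therefore place all three poles at $-z$. Then $\hat x=(s+a)/(s+z)^3$, and the constraint $z\hat x(z)=1/(z+g+y)$ gives $a\le7z$. It follows that

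$$\Delta\le z^{-1}\max_{\tau\ge0}e^{-\tau}(\tau+3\tau^2)<2\sqrt\eta\,Z_c .$$

The factor lost to robustness thus grows without bound as $\eta\to0$.

**Remark 3 (The direction of power matters).** The law $u=u_d-k(V-V_d)$ gives $Y=w(w+kV_d)/(L_ss)-k\bar I_s$. If $\bar I_s\le0$, this is PR for all $k>0$, and the dip tends to zero as $k\to\infty$. The strict inequality in Assumption 1 is therefore essential.

### C. Steps of Finite Size

We now return to the nonlinear model (2), in physical units and with a common reference $V_d$. For $t<0$ the microgrid is unloaded and at rest: $V=V_d\mathbb 1$, $I_s=0$, $I=0$ and $u=u_d$. At $t=0$, constant current loads $I_l=J_\Sigma C\mathbb 1/C_\Sigma$ with $J_\Sigma>0$ are connected. Here we take the limiting case $G_l=0$, $P_l=0$.

The storage function of [1] is

$$S=\tfrac12\big(\dot I_s^\top L_s\dot I_s+\dot V^\top C\dot V+\dot I^\top L\dot I\big).$$

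It starts at $J_\Sigma^2/(2C_\Sigma)$, and differentiating (2) gives $\dot S\le\dot u^\top(\dot I_s\circ V-\dot V\circ I_s)$. Any passive negative feedback around this port, with zero initial storage, therefore ensures

$$S(t)\le\frac{J_\Sigma^2}{2C_\Sigma}\qquad\text{for almost all }t>0.\tag{14}$$

This covers (3) with any gains, as well as switched and centralized passive feedbacks.

**Theorem 5 (Large-signal bound).** In this setting, let $u$ be any bounded measurable input whose solution exists for all $t\geq0$ and satisfies (14). Let $V_{\rm av}=\mathbb 1^\top CV/C_\Sigma$ and $\delta=J_\Sigma Z_c/V_d$. Then

$$\sup_{t\ge0}\frac{V_d-V_{\rm av}(t)}{V_d}\ \ge\ \frac{\delta}{\sqrt{1+\delta^2}} .$$

In a balanced microgrid with $\delta<1$, the constant duty cycle gives the value $\delta$.

*Proof.* We may assume that $V_{\rm av}>0$ at all times, since otherwise the bound is trivial. Define

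$$p=\big(L_s^{1/2}I_s,\ C^{1/2}V,\ L^{1/2}I\big),\qquad b=\big(-L_s^{-1/2}V_s,\ C^{-1/2}I_l,\ 0\big).$$

Put $\sigma=J_\Sigma/\sqrt{C_\Sigma}$, $a=|L_s^{-1/2}V_s|=V_d/\sqrt{L_\Sigma}$ and $N=|b|=\sqrt{a^2+\sigma^2}$. Then $\sigma/a=\delta$, and (14) says that $|\dot p|\le\sigma$.

Let $r=|p|$ and $q=b^\top p/r$, so that $r(0)=\sqrt{C_\Sigma}V_d$ and $q(0)=\sigma$. For every input, the energy balance of (2) is $r\dot r=-b^\top p-I^\top RI$. Hence $\dot r\le-q$.

Until $q$ first vanishes, we have $0<q\le|\dot r|\le\sigma$. Only the components of $b$ and $\dot p$ orthogonal to $p$ contribute to $\dot q$, so

$$r|\dot q|\le\sqrt{N^2-q^2}\sqrt{\sigma^2-\dot r^2}\le\sqrt{(N^2-q^2)(\sigma^2-q^2)} .$$

For $\lambda>\sigma$, the function $\Phi=r\big(\sqrt{N^2-q^2}+\sqrt{\lambda^2-q^2}\big)$ then satisfies

$$\frac{\dot\Phi}{\Phi}=\frac{\dot r}r-\frac{q\,\dot q}{\sqrt{(N^2-q^2)(\lambda^2-q^2)}}\le\frac{\dot r+q}r\le0 .$$

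Letting $\lambda\downarrow\sigma$ gives

$$r\big(\sqrt{N^2-q^2}+\sqrt{\sigma^2-q^2}\big)\le a\,r(0).$$

If $q$ never vanishes, then $\int_0^\infty q\,dt\le r(0)$. In either case there are times $t_k$ with $q(t_k)\to0$ and $\limsup_k r(t_k)\le a\,r(0)/(N+\sigma)$.

Finally, $\sigma\sqrt{C_\Sigma}V_{\rm av}=V_s^\top I_s+qr$. By the Cauchy–Schwarz inequality,

$$N^2\sqrt{C_\Sigma}\,V_{\rm av}\le a^2|C^{1/2}V|+\sigma a\,|L_s^{1/2}I_s|+\sigma qr\le(aN+\sigma q)\,r .$$

Along the times $t_k$ we obtain

$$\inf_t\frac{V_{\rm av}(t)}{V_d}\le\frac{a^2}{N(N+\sigma)}=1-\frac\sigma N=1-\frac\delta{\sqrt{1+\delta^2}} .$$

For the last claim, $u\equiv u_d$ makes (2) linear, and $V_i(t)=V_d-J_\Sigma Z_c\sin\big(t/\sqrt{L_\Sigma C_\Sigma}\big)$ for all $i$. ∎

## V. COMPARISON WITH THE EXPERIMENTAL RESULTS OF [1]

The test facility of [1] has two identical converters with $V_s=278$ V, $V_d=380$ V, $L_s=1.12$ mH and $C=6.8$ mF. A microgrid (2) built from them is balanced, with $Z_c=0.277\ \Omega$.

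At 10 kW per converter $\eta=0.0015$, and at the 35 kW rating $\eta=0.018$. The conditions on $\eta$ in Theorems 2(a) and 4 thus hold over the whole range of delivered power. At 10 kW, Theorem 2(a) exceeds the classical right-half-plane-zero bound by a factor of 26.

With the experimental gain $K_c=10^9$, Theorem 3(b) gives $\Delta^\star\le1.063\,Z_c$. For small distributed steps, no robust controller (5) can reduce the guaranteed dip of that tuning by more than 6%.

The first experimental scenario is a 20 kW step from no load, that is, $J_\Sigma=52.6$ A. Theorem 5 gives a dip of at least 3.839%, and the constant duty cycle gives 3.842%. The deviations reported in [1] are below 4%. This last comparison is only indicative, because the facility has parasitic losses and its load is a ZIP load at an intermediate node.

## VI. CONCLUSIONS

For boost converters that deliver power, the robustness achieved in [1] sets a lower limit on the voltage dip. In a balanced microgrid with $\eta\le\pi-3$, the best guaranteed dip for a small distributed step is exactly $Z_c$. A constant duty cycle attains it, and the controller of [1] approaches it. Under these hypotheses, smooth robust feedback can add damping, but a smaller guaranteed dip requires a different filter.

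We have not determined the exact optimum for $\eta>\pi-3$, where for one DGU our bounds differ by at most a factor $\sqrt2$. It also remains open for unbalanced microgrids and for steps concentrated at one node.
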